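# Constrained Graph Exploration by a Team of Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Kobourov and Kumar showed that one robot, tied to its start node by a rope of length $(1+\alpha)r$, can explore an unknown graph $G=(V,E)$ of radius $r$ in $O(|E|+|V|/\alpha)$ steps. We show that this work can be divided among any number $k$ of tethered robots that move in synchronous rounds and share their map. For unweighted undirected graphs and $1/r\le\alpha\le1$, our deterministic algorithm uses ropes of the same length and finishes in

$$O\left(\frac{|E|+|V|/\alpha}{k}+\frac r\alpha\,\log^6(2r)\log(2kr)\right)$$

rounds, without knowing $r$ or the size of $G$. For fixed $\alpha$, the time is $O(|E|/k)$, and hence optimal within a constant factor, whenever $k\le |E|/(r\log^7(2|E|))$. We obtain corresponding bounds for treasure hunting and for robots with limited fuel.

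Key Words and Phrases: Graph exploration, tethered robots, collective exploration, work stealing

## 1. *Introduction*

In constrained graph exploration, a robot starts at a node $s$ of an unknown connected graph $G=(V,E)$ and has to traverse every edge without straying far from $s$. The permitted range is measured against the *radius* $r$, the largest distance from $s$ to a node. Duncan et al. [2006] proved that a rope of length $(1+\alpha)r$ allows exploration in $O(|E|+|V|/\alpha)$ steps. For fixed $\alpha$, a single robot cannot be asymptotically faster. We ask whether $k$ robots can be $k$ times faster under the following conditions.

*Tether.* Each robot has its own rope, attached at $s$. A step either pays out one unit of rope along an edge or rewinds the unit paid out last. Robots and ropes do not obstruct one another.

*Synchrony.* In each round, every robot traverses one edge or stays where it is. The cost is the number of rounds until all edges have been traversed and all robots are back at $s$.

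*Shared map.* Nodes have distinct labels, and the edges at a node are distinguished by *ports*. A robot entering a node learns its label, its degree and the port of entry. The robots pool their knowledge between rounds, and computation is free.

The difficulty lies in finding work for idle robots. The algorithm of Duncan et al. organizes its work into trees of $\Omega(\alpha r)$ nodes, each large enough to pay for a trip from $s$. A team may never see $k$ such trees at once. In a chain of stars, where one unknown leaf of each star leads to the next, the robots must share very small tasks. In a spider with long legs they must spread out. A general graph mixes these situations at every scale. Moreover, a newly found edge may show that two regions believed to be far apart are adjacent.

### 1.1. Previous Work

Betke et al. [1995] introduced exploration with a limited fuel tank. Nearly linear algorithms for general graphs were given by Awerbuch et al. [1999] and by Awerbuch and Kobourov [1998]. Duncan et al. [2006] reached linear cost, for both the fuel and the rope constraint, with their Closest First Exploration (`CFX`) algorithm. Later work on a single constrained robot treats treasure hunting [Bouchard et al. 2021] and the number of steps needed in excess of $|E|$ [Devismes et al. 2025].

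Exploration by a team has mostly been studied on trees, starting with Fraigniaud et al. [2006]. On a tree, a rope of length $r$ is no restriction. Ortolf and Schindelhauer [2014] gave a recursive algorithm with subpolynomial overhead. Cosson et al. [2023] achieved $2|V|/k+O(r^2\log k)$ rounds, and Cosson and Massoulié [2024a] achieved $2|V|/k+O(kr)$. Recently, Cosson and Massoulié [2026] obtained polylogarithmic guarantees for trees. No deterministic algorithm achieves $O(|E|/k+r)$ on all trees [Dynia et al. 2007].

For general graphs and untethered robots, Brass et al. [2014] proved a bound of $2|E|/k+O(|V|\log k)$, which gives no speed-up on sparse graphs. Cosson [2024] showed that two robots can traverse all edges in $|E|$ rounds. Dereniowski et al. [2015] achieved $O(r)$ rounds with $r|V|^{1+\varepsilon}$ robots that can see the labels of neighboring nodes. The bound of Cosson et al. [2023] extends to graphs under the additional assumption that a robot is always told its true distance from $s$.

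### 1.2. Our Results

We show that $k$ robots with ropes of length $(1+\alpha)r$ explore any unweighted graph in

$$O\left(\frac{|E|+|V|/\alpha}{k}+\frac r\alpha\,\log^6(2r)\log(2kr)\right)\tag{1}$$

rounds, for $1/r\le\alpha\le1$. The restriction $\alpha\ge1/r$ is needed to traverse an edge whose ends are both at distance $r$.

The first term of (1) is the bound of Duncan et al. divided by $k$, with no logarithmic loss. Every algorithm needs $\max(|E|/k,2r)$ rounds, even with a map and without ropes. For fixed $\alpha$, the bound is therefore optimal within a constant factor for every $k\le|E|/(r\log^7(2|E|))$, and within a factor polylogarithmic in $kr$ for every $k$. When the second term is large, setting one robot aside to run `CFX` ensures that the time is also $O(|E|+|V|/\alpha)$. We do not preserve the constants of `CFX`, and we claim no improvement for trees.

The algorithm maintains a slowly changing probability distribution on the nodes that still have unexplored edges. Idle robots wait at positions that approximate this distribution, and from there they take over parts of the search stacks of busy robots.

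Several ingredients are borrowed.

- Paying for a trip with a sufficiently large piece of work is the idea behind `CFX`.
- Splitting stacks comes from parallel depth-first search and work stealing [Rao and Kumar 1987; Blumofe and Leiserson 1999].
- Our distribution uses exponential weights, combined hierarchically as in metrical task systems [Bartal et al. 1997; Blum and Burch 2000; Coester and Lee 2019]. The recursion on the radius resembles those of Awerbuch and Gallager [1987] and Ortolf and Schindelhauer [2014].
- Following a distribution lazily with $k$ agents appears in Cosson and Massoulié [2024a, 2024b].

What we add is a proof that the waiting positions offer cheap access to work in any metric (Lemma 3.5), and a rule for choosing that work so that travel costs only a constant per node over all scales together (Lemmas 3.8–3.11).

Section 2 fixes the notation. Section 3 gives the algorithm and proves (1) for known $r$ and $\alpha\ge8/r$. Section 4 proves the full statement and treats treasure hunting. Section 5 treats limited fuel, and Section 6 lists open problems.

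## 2. *Preliminaries*

The graph $G$ is undirected, unweighted and connected, with at least one edge. It is finite except in Section 4.1. Logarithms written $\log$ are binary.

Let $G^*$ be the subgraph of visited nodes and traversed edges, and let $d^*$ be its distance function. Quantities that change over time are evaluated at the start of the current round. The distance $d^*$ between two given nodes never increases.

A port is *unexplored* if its edge has not been traversed. A node is *complete* if it has no unexplored port, and *incomplete* if it is visited but not complete. For a visited node $v$, let $\phi(v)$ be the distance in $G^*$ from $v$ to the nearest incomplete node, or $\infty$ if there is none. We write $\phi$ for $\phi(s)$.

**Lemma 2.1.** *(a) The value $\phi(v)$ is the distance in $G$ from $v$ to the nearest node that is not complete. Hence $\phi(v)$ never decreases, $\phi\le r$ until $G$ is explored, and $d^*(s,v)=d_G(s,v)$ whenever $d_G(s,v)\le\phi$.*

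*(b) Suppose that $\phi(v)\ge a$ in some round, and let $S$ be the set of nodes $u$ that are then incomplete and have $d^*(v,u)<a+b$. Once $\phi(u)\ge b$ for all $u\in S$, we have $\phi(v)\ge a+b$.*

*Proof.* On any path of $G$ from $v$, the first node that is not complete is reached along traversed edges, so it is incomplete. This gives (a).

For (b), take a path from $v$ to a node that is not complete at the later time. Let $u$ be its first node that was not complete at the earlier time. The part up to $u$ has length at least $a$. Either this part has length at least $a+b$, or $u\in S$ and the rest of the path has length at least $b$. □

In this section and the next we fix integers $\sigma\le R$, where $\sigma$ is a power of two. The goal will be to raise $\phi$ to at least $R$ using $O(\sigma)$ spare rope. The numbers $1,2,4,\dots,\sigma$ are the *scales*, and $J=1+\log\sigma$ is their number. On the visited nodes we use the metric

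$$d(u,v)=\min\{d^*(u,v),\sigma\}.$$

For measures $\mu,\nu$ of equal total mass, $W(\mu,\nu)$ is the least cost of transporting $\mu$ to $\nu$, where moving a unit of mass from $u$ to $v$ costs $d(u,v)$. The function $W$ satisfies the triangle inequality. Between two sums of $k$ unit masses, the minimum is attained by a matching. When we compare objects from two rounds, we use the metric of the later round.

Robots travel by two procedures. In a *probe*, a robot leaves by an unexplored port and rewinds in the next round. The procedure `move`$(v)$ takes a robot to a visited node $v$. It uses a counter, initially zero. Let $\ell$ be the $d^*$-distance from the robot to $v$.

- If the counter plus $\ell$ is at most $\sigma$, the robot follows a shortest path of $G^*$ to $v$, paying out rope, and adds $\ell$ to the counter.
- Otherwise the robot *resets*. It rewinds to $s$, follows a shortest path of $G^*$ to $v$, and sets the counter to zero.

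In both cases we call $\min(\ell,\sigma)$ the *length* of the move.

**Lemma 2.2.** *As long as $\phi<R$ and every visited node $v$ has $d^*(s,v)\le\phi+6\sigma$, moves and probes use at most $\phi+8\sigma$ units of rope, and moves of total length $X$ take a robot $O(XR/\sigma)$ rounds.*

*Proof.* A reset leaves at most $\phi+6\sigma$ units of rope paid out. Before the next reset, moves add at most $\sigma$ units and a probe temporarily adds one. A reset takes at most $15R$ rounds. The moves since the previous reset, including the one that causes the new reset, have total length at least $\sigma$. A move without a reset takes as many rounds as its length. □

## 3. *Efficient Exploration by a Tethered Team*

We now describe a procedure `TeamX`$(R,\sigma)$ that runs until $\phi\ge R$. In the analysis, $n$ is an upper bound on the number of visited nodes. The algorithm does not use $n$.

### 3.1. Tracking the Incomplete Nodes

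We first construct a distribution on the incomplete nodes whose total movement is small, whatever the robots do.

A *tracker* is a computation that is launched in some round, is alive in that round, and may die at the start of a later one. While alive, it holds a probability distribution $\mu$ on the incomplete nodes and a number $\Phi\ge0$. It has *budget* $B$ and *rate* $\kappa$ if $\Phi\le B$ at its launch and, in any two consecutive rounds of its life,

$$\Phi'\le\Phi\qquad\text{and}\qquad W(\mu,\mu')\le\kappa(\Phi-\Phi').$$

Here primes refer to the later round.

Let trackers $(\mu_u,\Phi_u)$, $u\in S$, be launched together, and let $T>0$. Put $w_u=e^{\Phi_u/T}$ while tracker $u$ is alive and $w_u=0$ afterwards, and let $Z=\sum_u w_u$. Their *mixture at temperature* $T$ holds

$$\mu=\sum_u\frac{w_u}{Z}\mu_u,\qquad \Phi=T\ln Z,$$

and dies when all of them have died.

**Lemma 3.1.** *Suppose the trackers have budget $B$ and rate $\kappa$, and their supports in any two consecutive rounds lie in a set of diameter at most $\Delta$. Then the mixture has budget $B+T\ln|S|$ and rate $\kappa+\Delta/T$.*

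*Proof.* The budget is immediate, and $Z\ge1$ while the mixture is alive. Since $w'_u\le w_u$ and $Z'\le Z$,

$$\mu\ge\sum_u\frac{w'_u}{Z}\mu_u\qquad\text{and}\qquad\mu'\ge\sum_u\frac{w'_u}{Z}\mu'_u,$$

where the sums run over the surviving trackers. Transport the first sum to the second term by term. We have

$$w'_u(\Phi_u-\Phi'_u)=Tw'_u\ln(w_u/w'_u)\le T(w_u-w'_u),$$

so this costs at most $\kappa T(1-Z'/Z)$. The remaining mass is $1-Z'/Z$ and travels at most $\Delta$. Finally, $1-Z'/Z\le\ln(Z/Z')=(\Phi-\Phi')/T$. □

Let $K=8J\ln(en)$.

**Lemma 3.2.** *For every incomplete node $v$ and $0\le j<J$, one can launch a tracker $\mathcal T(v,j)$ with budget $B_j=j2^j/J$ and rate $jK$. Its support stays within $d^*$-distance $2^{j+1}$ of $v$, and it dies only when $\phi(v)\ge2^j$.*

*Proof.* The tracker $\mathcal T(v,0)$ keeps all its mass on $v$, has $\Phi=0$, and dies when $v$ is complete.

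Given the trackers of level $j$, let $\mathcal M(S,j)$ be the mixture of the trackers $\mathcal T(u,j)$, $u\in S$, at temperature $2^j/(J\ln(e|S|))$. By Lemma 3.1, it has budget $B_j+2^j/J$, and it has rate $(j+1)K$ whenever $\Delta\le2^{j+3}$.

The tracker $\mathcal T(v,j+1)$ first imitates $\mathcal T(v,j)$, with $\Phi$ increased by $B_j+2^{j+1}/J$. In the round in which $\mathcal T(v,j)$ dies, let $S$ be the set of incomplete nodes $u$ with $d^*(v,u)<2^{j+1}$. If $S$ is empty, the tracker dies. Otherwise it continues as $\mathcal M(S,j)$, launched in that round. By Lemma 2.1(b), it dies only when $\phi(v)\ge2^{j+1}$.

Its budget is $2B_j+2^{j+1}/J=B_{j+1}$. Its support stays within $2^{j+2}$ of $v$, so we may take $\Delta=2^{j+3}$. At the switch to the mixture, $\Phi$ falls by at least $2^j/J$, while $\mu$ moves by at most $2^{j+3}\le K2^j/J$. Thus the rate is $(j+1)K$ throughout. □

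**Lemma 3.3.** *While $\phi<R$, one can maintain a probability distribution $\mu$ on the incomplete nodes within $d^*$-distance $\phi+3\sigma$ of $s$, such that*

$$\sum W(\mu,\mu')\le M:=2R(JK+1)=O(RJ^2\log(2n)).$$

*The sum runs over consecutive rounds, and before the first round $\mu$ is taken to be the unit mass at $s$.*

*Proof.* Work in stages. A stage runs $\mathcal M(S,J-1)$, where $S$ is the set of incomplete nodes $u$ with $d^*(s,u)<\phi+\sigma$ at its start. When this tracker dies, the next stage starts in the same round.

By Lemma 2.1(b), each stage raises $\phi$ by at least $\sigma$, so there are at most $2R/\sigma$ stages. Since $d\le\sigma$, the tracker of a stage has budget $\sigma$ and rate $JK$. The stage therefore contributes at most $JK\sigma$ to the sum, and the switch into it at most $\sigma$. The bound on the support follows from Lemma 3.2. □

We call this distribution $\mu$ the *guide*.

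### 3.2. Placing the Idle Robots

Robot $i$ has an *anchor* $a_i$, initially $s$, at which it waits when it has no work. Let $x$ be the sum of the $k$ unit masses at the anchors. In each round, after the guide has changed to $\mu'$, we choose new anchors $a'_i$ among the visited nodes to minimize

$$W(x',k\mu')+\frac16\sum_i d(a_i,a'_i).$$

**Lemma 3.4.** *The anchors move a total distance of at most $6kM$. After each update, every sum $z$ of $k$ unit masses on visited nodes satisfies*

$$W(x,k\mu)\le W(z,k\mu)+\tfrac16W(x,z).\tag{2}$$

*Proof.* Comparing the chosen anchors with the old ones gives

$$W(x',k\mu')+\frac16\sum_i d(a_i,a'_i)\le W(x,k\mu)+kW(\mu,\mu').$$

Distances never increase, so summing over the rounds proves the first claim. For (2), compare the chosen anchors with the points of $z$, matched optimally to them, and apply the triangle inequality. □

The next lemma says that, for a constant fraction of the guide, the anchors are almost as close as any given small set of nodes. This remains true when some anchors are unavailable.

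**Lemma 3.5.** *Let $Y$ be a nonempty set of at most $k/400$ visited nodes, and let $F$ be the set of anchors of at least $3k/4$ of the robots. Then*

$$\mu\{p: d(p,F)\le5\,d(p,Y)\}\ge1/40.$$

*Proof.* Take an optimal transport from $x$ to $k\mu$, and let $\pi_i$ be the probability measure to which it sends the unit mass of robot $i$. Call $p$ *far for $i$* if $d(a_i,p)>5d(p,Y)$. Let $I$ be the set of robots $i$ such that the nodes far for $i$ have $\pi_i$-mass at least $0.9$.

Suppose the lemma fails. Then fewer than $k/4$ of the measures $\pi_i$ give mass more than $0.1$ to the set in the statement. A node outside that set is far for each of the robots that define $F$. Hence $|I|>k/2$. We derive a contradiction by showing that $|I|\le150|Y|$.

Fix a real $t>0$. Let $\pi_i^t$ be the restriction of $\pi_i$ to the nodes that are far for $i$ and within distance $t$ of $a_i$. Let $I_t$ consist of those $i\in I$ for which $\pi_i^t$ has mass at least $0.8$, and put

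$$g(t)=\sum_{i\in I_t}\sum_p\pi_i^t(p)\,d(a_i,p).$$

Let $f(p)$ be a node of $Y$ nearest to $p$. If $p$ is far for $i$, then

$$d(p,f(p))\le0.2\,d(a_i,p)\qquad\text{and}\qquad d(a_i,f(p))\le1.2\,d(a_i,p).$$

Obtain a measure $y$ from $x$ as follows. For each $i\in I_t$, replace the unit mass of robot $i$ by the image of $\pi_i^t$ under $f$, scaled to mass one. The scaling factor is at most $1.25$, so

$$W(x,y)\le1.5\,g(t).$$

To transport $y$ to $k\mu$, send each unscaled image back to $\pi_i^t$. This costs at most $0.2\,g(t)$, where the original transport paid $g(t)$. Send the mass added by scaling back to $a_i$, at a total cost of at most $0.3\,g(t)$, and from there to $\pi_i-\pi_i^t$ as before. Hence

$$W(y,k\mu)\le W(x,k\mu)-g(t)/2.$$

Next we round $y$. Fix a minimum spanning tree of $Y$ in the metric $d$. Consider the forest formed by its edges of length at most $3t$, and let $h(t)$ be the total length of this forest. Two nodes of $Y$ at distance at most $3t$ lie in the same component. The image of $\pi_i^t$ has diameter at most $2.4t$, so it lies in one component. Every component therefore carries an integer mass of $y$.

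Root each component and, from the leaves upward, pass the fractional part of the mass of each node to its parent. The result is a sum $z$ of $k$ unit masses with $W(y,z)\le h(t)$. By (2),

$$0\le-\frac{g(t)}2+h(t)+\frac{1.5\,g(t)+h(t)}6,$$

and so $g(t)\le5h(t)$.

Finally, integrate against $t^{-2}\,dt$ over $(0,\infty)$. A tree edge of length $\ell$ contributes $\ell\int_{\ell/3}^\infty t^{-2}dt=3$, so the integral of $h$ is at most $3|Y|$.

For $i\in I$, let $t_i$ be the least $t$ with $i\in I_t$. The nodes $p$ that are far for $i$ and have $d(a_i,p)\ge t_i$ have $\pi_i$-mass at least $0.1$. Each of them appears in $g(t)$ for all $t\ge d(a_i,p)$, and so contributes $\pi_i(p)$ to the integral of $g$. Thus $0.1|I|\le15|Y|$. This gives $|I|\le150|Y|<k/2$, a contradiction. □

### 3.3. Tethered Team Exploration

*Lists.* Pending work is stored in *lists*. A list is a sequence of nodes that forms a walk in $G^*$. Its first entry is its *head* and its last entry is its *tail*. A list is *active* if a robot owns it, and *dormant* otherwise. We assume the following when `TeamX` is called.

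**(P)** All robots are at $s$ with their ropes rewound and their counters at zero. Every visited node $v$ has $d^*(s,v)\le\phi+6\sigma$. There are $q$ dormant lists, of at most $2\sigma$ entries each, that together contain all incomplete nodes.

*Tasks.* A robot that receives a list begins a *task*, and the head at that moment is the *start node* of the task. Whenever the robot has no action in progress, it takes the first applicable action below.

- If it is not at the head, it moves there.
- If the head is complete, it spends one round deleting the head from the list.
- If the head has an unexplored port that nobody has claimed in this round, it claims that port and probes it. If the probe discovers a new node, that node is at once prepended to the list.
- Otherwise it waits for one round.

A node reached for the first time by several robots at once counts as discovered by just one of them. Deleting and prepending are called *operations*.

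The task ends when the list is empty or when the robot has made $\sigma$ operations in this task. Any remaining list becomes dormant. As long as it has more than $2\sigma$ entries, we split off $\sigma$ of them as a separate dormant list.

A robot is *free* if it is at its anchor, owns no list and has no action in progress. Otherwise it is *busy*. The algorithm, shown in Figure 1, tries to keep a constant fraction of the robots busy.

```
TeamX(R, σ)
  while φ < R                        // one iteration is one round
    update the guide μ and the anchors
    every robot with no list and no action in progress that is
      not at its anchor starts a move to its anchor
    while fewer than k/3200 robots are busy
      (a) if a dormant list meets the support of μ
            give that list to a free robot
      (b) else if a free robot is at a node of the support of μ
          that has an unclaimed unexplored port
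            the robot claims the port and starts to probe it;
            if it discovers a node w, it receives the list (w)
      (c) else if μ(Q_1 ∪ Q_2 ∪ Q_4 ∪ ... ∪ Q_σ) ≥ 1/80
            make a cut
      (d) else declare the round stalled and leave the inner loop
    the busy robots choose their steps in order of index,
      and then perform them simultaneously
  all robots rewind to s
```

Fig. 1. The `TeamX` algorithm. Cuts and the sets $Q_t$ are defined below.

*Epochs.* The *drift* of a round is $W(\mu,\mu')+\frac1k\sum_i d(a_i,a'_i)$ for the update at its start. By Lemmas 3.3 and 3.4, the total drift is at most $7M$.

Let $\varepsilon=1/(3200J)$. For each scale $t$, divide the rounds greedily into *$t$-epochs*. An epoch continues as long as the drifts of its rounds, the first excluded, sum to at most $\varepsilon t$. There are at most $1+7M/(\varepsilon t)=O(JM/t)$ such epochs. Let $\mu^t$ be the guide in the first round of the current $t$-epoch, so that

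$$W(\mu^t,\mu)\le\varepsilon t.\tag{3}$$

We also record where the anchors have been, in a set $Y_t$ that is rebuilt in each round. For each robot, start with its current anchor as a reference and scan its anchors of the current $t$-epoch backward in time. Whenever one is more than $t/4$ from the reference, add it to $Y_t$ and make it the reference. Each addition accounts for more than $t/4$ of anchor movement, so $|Y_t|\le4\varepsilon k$. Every anchor position of the current $t$-epoch lies within $t/4$ of $Y_t$ or of a current anchor.

*Cuts.* The following objects are recomputed whenever line (c) is reached. Let $F$ be the set of anchors of the free robots. Let $Y$ consist of

- all the sets $Y_t$;
- the anchors of the busy robots;
- the head, the tail and the start node of every task in progress.

Fewer than $k/3200$ robots are busy, so $|Y|\le4\varepsilon kJ+4k/3200=k/400$. Define

$$\delta(p)=d(p,Y\cup F),\qquad Q=\{p\in\operatorname{supp}\mu: d(p,F)\le5\delta(p)\},$$

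and, for each scale $t$, let $Q_t=\{p\in Q:t\le\delta(p)<2t\}$.

A *cut of scale $t$ at $p\in Q_t$* splits an active list just before an occurrence of $p$. The owner keeps the front part and continues its task. The free robot nearest to $p$ receives the rear part and begins a task with start node $p$. That robot is at distance less than $10t$ from $p$. The head and the tail of the list lie in $Y$, and so are at distance at least $t$ from $p$. Hence both parts have at least $t$ entries.

Line (c) chooses a scale $t$ that maximizes $\mu(Q_t)$, and then makes one of two kinds of cut.

- If some cut at a node of $Q_t$ leaves at least $Jt$ entries in both parts, it makes that cut. We call it *long*.
- Otherwise it cuts at a node $p\in Q_t$ that maximizes $\mu^t(B(p,t/8))$, where $B$ denotes a closed ball in the metric $d$. We call this cut *heavy*.

### 3.4. Analysis

In every round that is not stalled, $\Omega(k)$ robots are busy. It therefore suffices to bound the number of stalled rounds and the total busy time.

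The main issue is the travel that follows a cut. A robot that travels $O(t)$ receives at least $t$ entries, but later cuts may take most of them away. Charging the travel to these entries at each scale separately would lose a factor of $J$. Long cuts can afford this loss. For heavy cuts, we show that the entries can be taken away only a limited number of times in an epoch.

Fix any initial sequence of rounds of the main loop. Let $n'$ and $m'$ be the numbers of nodes and edges discovered in it, and let $N=n'+2q\sigma$. At most $N$ list entries are ever created, so there are at most $2N$ operations.

**Lemma 3.6.** *At the start of every round, each incomplete node lies on a list, and each visited node $v$ has $d^*(s,v)\le\phi+6\sigma$.*

*Proof.* Both statements hold initially by (P). A new node is put on a list at once, and only complete nodes are deleted.

By Lemma 3.3, the support of $\mu$ is within $\phi+3\sigma$ of $s$. A dormant list has at most $2\sigma$ entries, so every start node is within $\phi+5\sigma$ of $s$. This includes the nodes discovered in line (b). An operation shifts the head to an adjacent node, unless it empties the list. Hence every node discovered during a task is within $\sigma$ of its start node. □

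In particular, Lemma 2.2 applies. Also, when line (c) is reached, the support of $\mu$ lies on active lists. Thus $Y$ is nonempty and the required cut exists.

**Lemma 3.7.** *At most $80M+1$ rounds are stalled.*

*Proof.* Consider the moment at which a round is declared stalled. If $d(p,F)\le5d(p,Y)$, then $d(p,F)\le5\delta(p)$. So Lemma 3.5 gives $\mu(Q)\ge1/40$. Since line (c) does not apply, the nodes $p\in Q$ with $\delta(p)=0$ have mass at least $1/80$.

Each such node has $d(p,F)=0$, so a free robot stands on it. Since line (b) does not apply, all its unexplored ports have been claimed, and it is complete by the next round. Unless this round is the last, the guide then moves by at least $1/80$. Lemma 3.3 finishes the proof. □

**Lemma 3.8.** *For every integer $\ell\ge1$, there are at most $N/\ell$ splits of a list into two parts of at least $\ell$ entries each. Consequently, the scales of the long cuts sum to at most $N$, and line (a) is executed $O(N/\sigma)$ times.*

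*Proof.* Consider $\sum_P\max(|P|-\ell,0)$, taken over all lists $P$, where $|P|$ is the number of entries. Creating an entry raises this sum by at most one, and nothing else raises it. Each split of the stated kind lowers it by $\ell$. This proves the first claim.

There are thus at most $N/(Jt)$ long cuts of scale $t$, and there are $J$ scales. A dormant list is one of the $q$ initial lists, or is left by a task that made $\sigma$ operations, or arises from a split into two parts of at least $\sigma$ entries. Hence at most $q+2N/\sigma+N/\sigma$ dormant lists are ever formed. □

**Lemma 3.9.** *At a heavy cut of scale $t$ at $p$, we have $\mu^t(B(p,t/8))\ge1/(5120\,kJ^2)$.*

*Proof.* By the choice of $t$, we have $\mu(Q_t)\ge1/(80J)$. By (3), an optimal transport from $\mu$ to $\mu^t$ moves a mass of at most $16\varepsilon=1/(200J)$ farther than $t/16$. So the nodes within $t/16$ of $Q_t$ have $\mu^t$-mass at least $1/(160J)$.

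No long cut is available, so each node of $Q_t$ occurs among the first $Jt$ or the last $Jt$ entries of an active list. Divide each of these at most $2k$ stretches into at most $16J$ blocks of at most $\lceil t/16\rceil$ consecutive entries. Each block has diameter less than $t/16$.

Choose a node of $Q_t$ from every block that contains one. The balls of radius $t/8$ around these at most $32kJ$ nodes cover all nodes within $t/16$ of $Q_t$. One of the balls therefore has the stated mass, and $p$ was chosen to maximize this mass. □

Call a cut of scale $t$ *spoiled* if the task that it starts ends after fewer than $t/64$ operations.

**Lemma 3.10.** *The scales of the spoiled heavy cuts sum to $O(kJ^4M)$.*

*Proof.* Consider a spoiled cut of scale $t$ at $p$. We first show that, at some moment during its task, an anchor is within $t/4$ of $p$.

The task begins with at least $t$ entries. Since $t\le\sigma$, it ends with an empty list, so the list must have been cut in the meantime. Let the last such cut have scale $t'$ and be made at $p'$. Suppose that the task had made $b$ operations by then and kept $c\ge t'$ entries. It later deletes all of these entries, so $b+c<t/64$.

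At the time of that cut, the head is within $b$ of $p$, and $p'$ is within $c$ of the head. The anchor of the robot that receives the rear part is within $10t'$ of $p'$. Its distance from $p$ is thus less than $11t/64<t/4$, as claimed.

It follows that $\delta(p)\le t/2$ at every later execution of line (c) in the same $t$-epoch. Indeed, while the task is in progress, $p\in Y$. Once it has ended, $p$ is within $t/4$ of an anchor position of this epoch. That position is within $t/4$ of $Y\cup F$, which contains $Y_t$ and all current anchors.

Every later cut of scale $t$ in this epoch is made at a node with $\delta\ge t$. Such a node is, at that time, at distance at least $t/2$ from $p$. Associate with each spoiled heavy cut of scale $t$ in the epoch its ball of radius $t/8$, taken at the time of the cut. Balls only grow over time, so these balls are pairwise disjoint.

The measure $\mu^t$ is fixed during the epoch. By Lemma 3.9, there are therefore at most $5120\,kJ^2$ such cuts. There are $O(JM/t)$ epochs, so scale $t$ contributes $O(kJ^3M)$ to the sum. Summing over the $J$ scales gives the bound. □

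**Lemma 3.11.** *Under (P), `TeamX`$(R,\sigma)$ uses at most $\phi+8\sigma$ units of each rope in every round of its main loop. It terminates with $\phi\ge R$ after*

$$O\left(\frac{m'}k+\frac R\sigma\left(\frac{n'+q\sigma}{k}+RJ^6\log(2n)\right)\right)$$

*rounds, where $n'$ and $m'$ count the nodes and edges that it discovers.*

*Proof.* The bound on the rope follows from Lemmas 2.2 and 3.6. We bound the total length of all moves, starting with the moves to start nodes.

- Tasks from line (a) contribute at most $\sigma$ each, and $O(N)$ in total by Lemma 3.8.
- Tasks from line (b) contribute at most one each, and at most $N$ in total.
- A cut of scale $t$ contributes at most $10t$. Long cuts contribute $O(N)$ by Lemma 3.8, and spoiled heavy cuts contribute $O(kJ^4M)$ by Lemma 3.10. Tasks still in progress contribute at most $k\sigma\le kM$. Each remaining cut starts a task with at least $t/64$ operations, so these cuts contribute $O(N)$.

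Every later move within a task has length one and follows an operation. These moves contribute at most $2N$.

For moves to anchors, consider the distance between a robot's anchor and the destination of its latest move. This distance grows only through anchor movement and moves within tasks, and by at most their length. A move to the anchor has exactly this length and reduces the distance to zero. By Lemma 3.4, moves to anchors contribute at most $6kM$ more than all other moves together.

The total length is therefore $O(N+kJ^4M)$. By Lemma 2.2, the robots together spend $O((R/\sigma)(N+kJ^4M))$ rounds on moves.

Each port is probed at most once, so probes account for at most $4m'$ rounds. A robot that waits finds its head complete in the next round. Waits and deletions thus account for at most $2N+k$ rounds.

In each round that is not stalled, at least $k/3200$ robots are engaged in these actions. Dividing by $k/3200$ and adding the bound of Lemma 3.7 gives the stated number of rounds. The bound holds for every initial sequence of rounds, so the loop terminates. The final rewinding takes $O(R)$ rounds. □

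**Theorem 3.12.** *Let $G=(V,E)$ be an unknown unweighted graph with given radius $r$, and let $8/r\le\alpha\le1$. A team of $k$ synchronous robots with a shared map and ropes of length $(1+\alpha)r$ can explore $G$ within the number of rounds stated in (1).*

*Proof.* Let $\sigma$ be the largest power of two not exceeding $\alpha r/8$. Call `TeamX`$(r+1,\sigma)$ with the single list $(s)$. By Lemma 2.1, it explores $G$, and $\phi\le r$ in every round of its main loop. Ropes of length $r+8\sigma\le(1+\alpha)r$ therefore suffice.

We have $R/\sigma=O(1/\alpha)$, $J\le\log(2r)$ and $q\sigma\le|V|$. Lemma 3.11 gives (1) with $\log(2|V|)$ in place of $\log(2kr)$.

To remove the dependence on $|V|$, put $X=kr\log^6(2r)$ and use $\ln|V|\le\ln X+|V|/X$. The first summand is $O(\log(2kr))$. The second contributes $O(|V|/(\alpha k))$ rounds. □

## 4. *Extension to an Unknown Radius*

The rope bound in Lemma 3.11 is expressed in terms of $\phi$, which the robots know and which is a lower bound on $r$. We can therefore let $\sigma$ grow with $\phi$. Put $\lambda=\lceil8/\alpha\rceil$.

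While $\phi<\lambda$, the team explores layer by layer. For the layer $i=\phi$, divide the unexplored ports of each node at distance $i$ into as few *batches* of at most $i+1$ ports as possible. A robot handles a batch by walking from $s$ to its node along a shortest path, traversing each of its edges out and back, and rewinding to $s$. The team handles $k$ batches at a time.

After that, as long as $G$ is not explored, let $\sigma$ be the power of two with $\lambda\sigma\le\phi<2\lambda\sigma$. Build new lists and call `TeamX`$(2\lambda\sigma,\sigma)$. The value of $\sigma$ increases from call to call. The distance condition in (P) holds after the layered exploration, and Lemma 3.6 preserves it. It remains to supply the lists.

**Lemma 4.1.** *The lists required by (P) can be chosen so that the sum of $q\sigma$ over all calls is at most four times the number of visited nodes.*

*Proof.* Take a shortest-path tree of $G^*$ rooted at $s$, and remove the nodes of depth at most $(\lambda-1)\sigma$. Every incomplete node has depth at least $\lambda\sigma$. So a remaining subtree that contains one has $h\ge\sigma$ nodes. Split a depth-first tour of each such subtree into at most $\lceil h/\sigma\rceil\le2h/\sigma$ lists of at most $2\sigma$ entries.

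Thus $q\sigma$ is at most twice the number of nodes in these subtrees. By Lemma 2.1(a) and the distance condition, each such node $v$ satisfies

$$(\lambda-1)\sigma<d_G(s,v)<(2\lambda+6)\sigma<4(\lambda-1)\sigma.$$

For a given $v$, this holds for at most two powers of two $\sigma$. □

**Theorem 4.2.** *Let $G=(V,E)$ be an unknown unweighted graph with unknown radius $r$, and let $1/r\le\alpha\le1$. For every $k\ge1$, a team of $k$ synchronous robots with a shared map can explore $G$ deterministically, using at most $(1+\alpha)r$ units of each rope, in*

$$O\left(\frac{|E|+|V|/\alpha}{k}+\frac r\alpha\,\log^6(2r)\log(2kr)\right)$$

*rounds.*

*Proof.* The layered exploration uses at most $\phi+1\le r+1\le(1+\alpha)r$ units of rope. A call of `TeamX` uses at most $\phi+8\sigma\le(1+\alpha)\phi\le(1+\alpha)r$ units.

Suppose layer $i$ has $n_i$ incomplete nodes and $p_i$ unexplored ports. It then has at most $n_i+p_i/(i+1)$ batches, each taking at most $4(i+1)$ rounds. The layer therefore takes $O(i+1+(\lambda n_i+p_i)/k)$ rounds. There are at most $r+1$ layers, each with $i<\lambda$. Together they take

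$$O\bigl(\lambda r+(|E|+\lambda|V|)/k\bigr)$$

rounds.

Every call of `TeamX` has $R/\sigma=2\lambda$ and $J\le\log(2r)$. Over all calls, the values of $R$ sum to at most $4r$, those of $m'$ to at most $|E|$, and those of $n'+q\sigma$ to at most $5|V|$ by Lemma 4.1. Sum the bounds of Lemma 3.11, and replace $\log(2|V|)$ by $\log(2kr)$ as in Theorem 3.12. □

### 4.1. Treasure Hunting

Suppose that $G$ may be infinite, with finite degrees, and that the team stops when it visits a target node at an unknown distance $D$ from $s$.

**Corollary 4.3.** *Let $1/D\le\alpha\le1$, and let $(V,E)$ be the subgraph induced by the nodes within distance $(1+\alpha)D$ of $s$. The team of Theorem 4.2 finds the target using at most $(1+\alpha)D$ units of each rope, within the bound (1) with $D$ in place of $r$.*

*Proof.* Until the target is visited it is not complete, so $\phi\le D$. The proof of Theorem 4.2 uses $r$ only as an upper bound on $\phi$, and it counts only visited nodes and traversed edges. By the bound on the rope, these all belong to $(V,E)$. □

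## 5. *Extension to Fuel-Constrained Robots*

A fuel-constrained robot has no rope. Instead, it may traverse only a limited number of edges between consecutive visits to $s$. Waiting uses no fuel. As in the reduction of Duncan et al. [2006], we send robots home periodically. Using the resets of Section 2 for this purpose avoids paying for the slack twice.

**Theorem 5.1.** *Let $G=(V,E)$ be an unknown unweighted graph with unknown radius $r$, and let $1/r\le\beta\le1$. A team of $k$ synchronous robots with a shared map and tanks of size $2(1+\beta)r$ can explore $G$ in*

$$O\left(\frac{|E|}{\beta k}+\frac r\beta\,\log^6(2r)\log(2kr)\right)$$

*rounds.*

*Proof.* Run the algorithm of Section 4 with $\alpha=\beta$ and three changes.

- A batch consists of a single port.
- Instead of rewinding to $s$, a robot returns along a shortest path of $G^*$.
- Each probe in `TeamX` adds two to the robot's counter. If the counter then exceeds $\sigma$, the robot at once performs a reset whose destination is its current node.

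A batch uses at most $2r+2\le2(1+\beta)r$ units of fuel, and the layered exploration takes $O(\lambda r+\lambda|E|/k)$ rounds.

In `TeamX`, the counter is at most $\sigma$ between actions, so a robot can always start a probe immediately. Between visits to $s$, a robot makes at most $\phi+6\sigma$ steps outward, at most $\sigma+2$ counted steps, and at most $\phi+6\sigma$ steps homeward. The total is at most $2(\phi+8\sigma)\le2(1+\beta)r$.

Lemmas 3.6–3.10 do not depend on how long moves take, so they remain valid. In Lemma 3.11, a probe now costs $O(R/\sigma)$ amortized rounds. Thus the term $|E|/k$ becomes $O(|E|/(\beta k))$. Since $|V|\le|E|+1$, the bound follows. □

## 6. *Conclusion and Open Problems*

On unweighted graphs, a synchronous team with a shared map can divide the $O(|E|+|V|/\alpha)$ cost of tethered exploration among its $k$ members, up to an additive term of $(r/\alpha)\operatorname{polylog}(kr)$. Several questions remain.

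- We have not optimized the logarithmic factors or the dependence on $\alpha$. For fixed $\alpha$, can the additive term be reduced to $r\operatorname{polylog}k$ while the first term remains $O(|E|/k)$? By Dynia et al. [2007], it cannot be reduced to $O(r)$ deterministically.
- Our algorithm only guarantees that a small constant fraction of the robots is busy. What is the best constant in front of $|E|/k$ for a tethered team?
- Duncan et al. [2006] also treat weighted graphs. Does a comparable speed-up hold when a robot cannot turn back in the middle of an edge?
- Can the shared map be replaced by communication at meetings or at $s$?

## References

Awerbuch, B., Betke, M., Rivest, R. L., and Singh, M. 1999. Piecemeal graph exploration by a mobile robot. *Inf. Comput. 152*, 2, 155–172.

Awerbuch, B., and Gallager, R. G. 1987. A new distributed algorithm to find breadth first search trees. *IEEE Trans. Inf. Theory 33*, 3, 315–322.

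Awerbuch, B., and Kobourov, S. G. 1998. Polylogarithmic-overhead piecemeal graph exploration. In *Proceedings of COLT*. 280–286.

Bartal, Y., Blum, A., Burch, C., and Tomkins, A. 1997. A polylog(n)-competitive algorithm for metrical task systems. In *Proceedings of STOC*.

Betke, M., Rivest, R. L., and Singh, M. 1995. Piecemeal learning of an unknown environment. *Mach. Learn. 18*, 231–254.

Blum, A., and Burch, C. 2000. On-line learning and the metrical task system problem. *Mach. Learn. 39*, 35–58.

Blumofe, R. D., and Leiserson, C. E. 1999. Scheduling multithreaded computations by work stealing. *J. ACM 46*, 5, 720–748.

Bouchard, S., Dieudonné, Y., Labourel, A., and Pelc, A. 2021. Almost-optimal deterministic treasure hunt in arbitrary graphs. In *Proceedings of ICALP*. arXiv:2010.14916.

Brass, P., Vigan, I., and Xu, N. 2014. Improved analysis of a multirobot graph exploration strategy. In *Proceedings of ICARCV*.

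Coester, C., and Lee, J. R. 2019. Pure entropic regularization for metrical task systems. In *Proceedings of COLT*.

Cosson, R. 2024. Ariadne and Theseus: Exploration and rendezvous with two mobile agents in an unknown graph. arXiv:2403.07748.

Cosson, R., and Massoulié, L. 2024a. Collective tree exploration via potential function method. In *Proceedings of ITCS*.

Cosson, R., and Massoulié, L. 2024b. Barely random algorithms and collective metrical task systems. In *Proceedings of NeurIPS*.

Cosson, R., and Massoulié, L. 2026. Polylogarithmic collective tree exploration. arXiv:2609.26789.

Cosson, R., Massoulié, L., and Viennot, L. 2023. Breadth-first depth-next: Optimal collaborative exploration of trees with low diameter. arXiv:2301.13307.

Dereniowski, D., Disser, Y., Kosowski, A., Pająk, D., and Uznański, P. 2015. Fast collaborative graph exploration. *Inf. Comput. 243*, 37–49.

Devismes, S., Dieudonné, Y., and Labourel, A. 2025. Graph exploration: The impact of a distance constraint. In *Proceedings of ICALP*. arXiv:2410.13386.

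Duncan, C. A., Kobourov, S. G., and Kumar, V. S. A. 2006. Optimal constrained graph exploration. *ACM Trans. Algorithms 2*, 3, 380–402.

Dynia, M., Łopuszański, J., and Schindelhauer, C. 2007. Why robots need maps. In *Proceedings of SIROCCO*.

Fraigniaud, P., Gąsieniec, L., Kowalski, D. R., and Pelc, A. 2006. Collective tree exploration. *Networks 48*, 3, 166–177.

Ortolf, C., and Schindelhauer, C. 2014. A recursive approach to multi-robot exploration of trees. In *Proceedings of SIROCCO*.

Rao, V. N., and Kumar, V. 1987. Parallel depth first search. Part I: Implementation. *Int. J. Parallel Program. 16*, 6, 479–499.
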